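\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\FR}{\mathfrak{R}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency for the Geometric Estimator\\ of Multivariate Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yasaei Sekeh and Hero estimate the dependency between two random vectors by shuffling part of a paired sample and counting the edges of a minimal spanning tree that join shuffled to unshuffled points. Their main theorem states that this estimator converges almost surely to the geometric mutual information. This paper gives a short, self-contained proof for an arbitrary joint density. The density is replaced by a checkerboard approximation, under which shuffled and unshuffled points in a grid cell are exchangeable. The limit then follows from the fact that a tree on $N$ vertices has $N-1$ edges. Neither Poisson processes nor the Henze--Penrose limit theorem are used. The same argument gives the bias bound of Yasaei Sekeh and Hero for H\"older densities, with a better rate when the H\"older exponent is less than one.
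\end{abstract}

\section{Introduction}

Measures of dependency between random vectors are used in feature selection, clustering and structure learning. Graph-based estimators of such measures are attractive because they require no density estimate. Yasaei Sekeh and Hero \cite{YH} introduced one that is built on the Euclidean minimal spanning tree (MST). Its target, the geometric mutual information (GMI), is the Henze--Penrose divergence between a joint density $f_{XY}$ and the product $f_Xf_Y$ of its marginals.

The estimator applies the two-sample statistic of Friedman and Rafsky (FR) \cite{FR} to two parts of the data. One part is left as it is. The other is shuffled so as to imitate a sample from $f_Xf_Y$. The main theorem of \cite{YH}, Theorem 3 there, says that the estimator is strongly consistent. A proof has to deal with two difficulties: the MST is a global function of the points, and the shuffled points are dependent. In this paper a single approximation of the density deals with both.

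\subsection{Related work}

For two independent samples, the limit of the FR statistic was found by Henze and Penrose \cite{HP}. They pass to a marked Poisson process and evaluate a sum over MST edges, using Lebesgue differentiation and the results of Aldous and Steele \cite{AS} on the minimal spanning forest of an infinite Poisson process. Arias-Castro and Pelletier \cite{AP} simplified the evaluation of that sum under hypotheses on degrees and edge lengths. They keep the rest of the argument, and refer to \cite{HP} for the hypotheses in the case of the MST. Bhattacharya \cite{Bh} extended the method to stabilizing graphs. A convergence rate was given in \cite{YNMH} by means of a partition into cubes and a dual MST.

The consistency proof in \cite[Appendix D]{YH} shows that one shuffled point has approximately the density $f_Xf_Y$. It then follows \cite{HP}, whose Proposition 1 it invokes. That route needs an additional argument, because \cite{HP} assumes independent points. For example, a permutation changes neither $\sum_k u(\BX_k)$ nor $\sum_k v(\BY_k)$, so any correlation between these sums survives the shuffle. The bias proof in \cite[Appendix E]{YH} is a separate argument based on \cite{YNMH}.

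The ingredients of our proof are known. In Lemma \ref{lem:tree}, part (i) is a two-sided form of a partition inequality in \cite{YNMH}, and part (ii) is \cite[Lemma 1]{HP} with the degree bound of \cite[Lemma 4]{AS}. Part (iii) is classical \cite{Few}, and part (iv) is the null mean computed in \cite{FR}. All four are proved here in a few lines. Approximation by step densities, combined with a coupling, is standard for Euclidean functionals \cite{BHH,St}. The checkerboard approximation comes from the theory of copulas \cite{LMT}, the randomly shifted grid from geometric optimization \cite{Ar}, and the concentration argument is the method of bounded differences \cite{Az,Mc}. What we add is the observation that the checkerboard reduces the shuffled problem, cell by cell, to the null computation of \cite{FR}.

\subsection{Contribution}

\begin{itemize}
\item[(1)] We prove the consistency theorem of \cite{YH} for every joint density, with shuffling either by a permutation or with replacement. Beyond basic probability and integration, the proof uses only Kruskal's description of the MST and Azuma's inequality.
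\item[(2)] The estimate behind this proof also gives the bias theorem of \cite{YH}. The leading term $n^{-\eta^2/(d(1+\eta))}$ of that bound is replaced by $n^{-\eta/(d(1+\eta))}$, where $\eta\in(0,1]$ is the H\"older exponent.
\end{itemize}

\subsection{Organization}

Section \ref{sec:GMI} defines the GMI and its estimator and states the results. Section \ref{sec:concl} concludes, and the appendices in Section \ref{sec:app} contain the proofs.

We write $\E_f$ for expectation when the data have density $f$, and omit the subscript when it is clear. For a density $u$ and a set $A$, we write $u(A)=\int_Au$. The Euclidean norm is $|\cdot|$ and the $L^1$ norm is $\|\cdot\|_1$. Cubes have sides parallel to the axes, and $C_d$ denotes a constant that depends only on $d$.

\section{The geometric mutual information and its estimator}\label{sec:GMI}

Let $\BX\in\bbR^{d_x}$ and $\BY\in\bbR^{d_y}$ have a joint Lebesgue density, and put
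\[
d=d_x+d_y\ge2,\qquad f=f_{XY},\qquad g(x,y)=f_X(x)f_Y(y).
\]
For $p\in(0,1)$ and $q=1-p$, the GMI is
\[
I_p(\BX;\BY)=\frac1{4pq}\left[\int\frac{(pf-qg)^2}{pf+qg}-(p-q)^2\right]=1-\int\frac{fg}{pf+qg},
\]
with the convention $0/0=0$. It is convenient to express it through the harmonic mean $\psi(a,b)=2ab/(a+b)$ of two numbers $a,b\ge0$:
\begin{equation}\label{eq:J}
J_p(f):=\int\psi(pf,qg)=2pq\,\big(1-I_p(\BX;\BY)\big).
\end{equation}
The function $\psi$ is homogeneous of degree one. Its partial derivatives lie in $[0,2]$, so
\begin{equation}\label{eq:psi}
|\psi(a,b)-\psi(a^*,b^*)|\le2|a-a^*|+2|b-b^*|.
\end{equation}
If $f^*$ is another joint density and $g^*$ is the product of its marginals, then $\|g-g^*\|_1\le2\|f-f^*\|_1$. Hence
\begin{equation}\label{eq:Jlip}
|J_p(f)-J_{p^*}(f^*)|\le4\|f-f^*\|_1+4|p-p^*|.
\end{equation}

\subsection{The Friedman--Rafsky estimator}

Call a finite family of points \emph{generic} if its pairwise distances are positive and distinct. A generic set $V$ has a unique MST, denoted $T(V)$. If the points of $V$ are colored red and blue, $\FR(V)$ is the number of edges of $T(V)$ whose ends have different colors. We set $\FR(\emptyset)=0$.

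Let $(\BX_k,\BY_k)$, $1\le k\le n$, be independent with density $f$, and let $n=n'+n''$ with $n',n''\ge1$. The estimator of \cite{YH} is computed as follows.
\begin{enumerate}
\item Put $\sigma(k)=k$ for $k\le n'$. Independently of the data, draw $\sigma(n'+1),\dots,\sigma(n)$ uniformly from $\{n'+1,\dots,n\}$, either without replacement or with replacement.
\item Form the points $\BW_k=(\BX_k,\BY_{\sigma(k)})$. Color $\BW_k$ red if $k\le n'$ and blue otherwise.
\item With $V_n=\{\BW_1,\dots,\BW_n\}$ and $\FR_{n',n''}=\FR(V_n)$, return $1-\FR_{n',n''}\,n/(2n'n'')$.
\end{enumerate}
The description of the shuffle in \cite{YH} admits both readings of the first step, and all our statements hold for both. The set $V_n$ is almost surely generic. Indeed, given $\sigma$ and the second coordinates, $(\BX_1,\dots,\BX_n)$ has a density, and each failure of genericity is a nontrivial polynomial equation in this vector.

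The main result is the following theorem. Its proof is completed in Appendix C.

\begin{Theorem}[{\cite[Theorem 3]{YH}}]\label{thm:main}
Let $f$ be any density on $\bbR^{d_x}\times\bbR^{d_y}$. If $n\to\infty$ and $n'/n\to\alpha\in(0,1)$, then
\[
1-\FR_{n',n''}\,\frac{n}{2n'n''}\longrightarrow I_\alpha(\BX;\BY)\qquad\text{almost surely.}
\]
\end{Theorem}

No relation between the shuffles for different $n$ is assumed.

\subsection{The checkerboard approximation}

A \emph{grid} $\cQ$ of mesh $h$ is a translate of the partition of $\bbR^d$ into the cubes $hz+[0,h)^d$, $z\in\mathbb Z^d$. Each cell is a product $Q=A\times B$ of cubes in $\bbR^{d_x}$ and $\bbR^{d_y}$. The \emph{checkerboard density} $f_\cQ$ is defined by
\begin{equation}\label{eq:checker}
f_\cQ(x,y)=\frac{f(Q)}{g(Q)}\,f_X(x)f_Y(y),\qquad (x,y)\in Q\in\cQ.
\end{equation}
If $g(Q)=f_X(A)f_Y(B)=0$, then also $f(Q)=0$, and we set $f_\cQ=0$ on $Q$. Thus $f_\cQ$ gives every cell the same probability as $f$ does, but makes $\BX$ and $\BY$ independent given the cell. Define
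\[
\omega(h)=\sup_{\cQ}\|f-f_\cQ\|_1,\qquad \mu(h)=\sup_Af_X(A),
\]
where $\cQ$ ranges over grids of mesh $h$ and $A$ over cubes of side $h$ in $\bbR^{d_x}$. The central estimate, proved in Appendix B, is as follows.

\begin{Proposition}\label{prop:grid}
Suppose that $f$ vanishes outside a cube of side $L$. Then for $0<h\le L$,
\begin{equation}\label{eq:grid}
\left|\frac{\E[\FR_{n',n''}]}{n}-J_{n'/n}(f)\right|\le C_d\left(\omega(h)+\mu(h)+\frac{L}{h\,n^{1/d}}\right).
\end{equation}
\end{Proposition}

\subsection{Convergence rates}

For Theorem \ref{thm:main} we let $n\to\infty$ and then $h\to0$ in \eqref{eq:grid}. Letting $h$ depend on $n$ gives a rate, under the following assumptions.
\begin{itemize}
\item[({\bf A}.1)] The densities $f_X$, $f_Y$ and $f_{XY}$ have compact supports $\bbS_X$, $\bbS_Y$ and $\bbS_X\times\bbS_Y$. Each is H\"older continuous on its support with exponent $\eta\in(0,1]$.
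\item[({\bf A}.2)] On its support, each of the three densities lies between two positive constants.
\end{itemize}
These are implied by the assumptions of \cite[Theorem 4]{YH}, which use the strong H\"older class on a compact set. The next theorem is proved in Appendix D.

\begin{Theorem}\label{thm:rate}
Let $\alpha=n'/n$ and $\beta=1-\alpha$. Under {\rm({\bf A}.1)} and {\rm({\bf A}.2)},
\begin{equation}\label{eq:bias}
\left|\frac{\E[\FR_{n',n''}]}{n}-2\alpha\beta\int\frac{fg}{\alpha f+\beta g}\right|\le C\,n^{-\eta/(d(1+\eta))},
\end{equation}
where $C$ depends only on $d$, the diameter of the support and the constants in the assumptions. Moreover, $\Var(\FR_{n',n''}/n)\le C_d/n$ for every density $f$.
\end{Theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item[1.] The bound in \cite[Theorem 4]{YH} is the maximum of $n^{-\eta^2/(d(1+\eta))}$ and two other terms, up to a constant. Since $\eta^2\le\eta$, it follows from \eqref{eq:bias}. No regularity of the boundary of the support is needed.
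\item[2.] For fixed $\alpha$, our variance bound has the same order as the one stated in \cite[Theorem 5]{YH}. That statement has an additional factor $1-\alpha$, which we do not claim.
\end{itemize}

\section{Conclusion}\label{sec:concl}

Under a checkerboard density, a cell with $a$ unshuffled and $b$ permuted points contributes $2ab/(a+b)$ bichromatic edges on average. The integral $J_\alpha(f)$ that determines the GMI is the limit of the normalized sum of these contributions. Because moving one point changes the FR statistic by a bounded amount, this computation extends to all densities, and convergence of the mean implies almost sure convergence. Keeping track of the errors gives the bias rate.

\section{Appendices}\label{sec:app}

Appendix A proves two elementary lemmas, one on trees and one on the shuffle. Appendix B proves Proposition \ref{prop:grid}. Theorems \ref{thm:main} and \ref{thm:rate} are deduced in Appendices C and D.

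\subsection{Appendix A: Two lemmas}

We use Kruskal's description of the MST \cite{Kr}: in a generic set $V$, a pair $uv$ is an edge of $T(V)$ if and only if no path in $V$ from $u$ to $v$ has all its steps shorter than $|u-v|$.

\begin{Lemma}\label{lem:tree}
Let $V\subset\bbR^d$, $d\ge2$, be a generic set of $N$ colored points.
\begin{itemize}
\item[(i)] If $V$ is partitioned into sets $U_j$, and $D$ edges of $T(V)$ join different parts, then $|\FR(V)-\sum_j\FR(U_j)|\le D$.
\item[(ii)] Deleting one point changes $\FR(V)$ by at most $3^d$.
\item[(iii)] If $V$ lies in a cube of side $L$, then $T(V)$ has total length at most $4\sqrt d\,LN^{1-1/d}$.
\item[(iv)] If $V$ consists of $a$ red and $b$ blue points, all independent with the same density, then $\E[\FR(V)]=\psi(a,b)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) By Kruskal's description, an edge of $T(V)$ with both ends in $U_j$ is an edge of $T(U_j)$. The forest $\bigcup_jT(U_j)$ has no more edges than $T(V)$. It is therefore obtained from $T(V)$ by deleting $D$ edges and adding at most $D$.

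(ii) If $vu$ and $vw$ are edges of $T(V)$, then $uw$ is the longest side of the triangle $uvw$, so the angle at $v$ is at least $\pi/3$. The unit vectors along the edges at $v$ are thus at mutual distance at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $v$ has degree at most $3^d$. Apply (i) to the parts $\{v\}$ and $V\setminus\{v\}$.

(iii) For $k\ge2$, let $m=\lceil k^{1/d}\rceil-1\ge k^{1/d}/2$, and divide the cube into $m^d<k$ equal subcubes. Among any $k$ points, two share a subcube and are therefore within distance $2\sqrt d\,Lk^{-1/d}$. Starting from $V$, join such a pair, discard one of its points, and repeat. This builds a spanning tree of length at most $2\sqrt d\,L\sum_{k=2}^Nk^{-1/d}\le4\sqrt d\,LN^{1-1/d}$.

(iv) Both sides vanish if $N\le1$. Otherwise, given the uncolored set, all colorings with $a$ red points are equally likely. So each of the $N-1$ edges is bichromatic with probability $2ab/(N(N-1))$.
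\end{proof}

Put $c=2\cdot3^d$, and for a grid $\cQ$ let
\[
\FR_\cQ=\sum_{Q\in\cQ}\FR(V_n\cap Q).
\]
One can move $r$ points by first deleting them and then inserting their replacements. If the initial and final sets are generic, so are all the intermediate ones, and Lemma \ref{lem:tree}(ii) shows that
\begin{equation}\label{eq:move}
\text{moving $r$ points of $V_n$ changes each of $\FR_{n',n''}$ and $\FR_\cQ$ by at most $cr$.}
\end{equation}
In every use of \eqref{eq:move} below, both sets are almost surely generic, for the reason given for $V_n$.

\begin{Lemma}\label{lem:shuffle}
Let $f$ and $f^*$ be densities on $\bbR^d$.
\begin{itemize}
\item[(i)] If $S$ is $\FR_{n',n''}$ or $\FR_\cQ$, then $|\E_f[S]-\E_{f^*}[S]|\le cn\|f-f^*\|_1$.
\item[(ii)] We have $\Var(\FR_{n',n''})\le13c^2n$ and, for $t>0$,
\[
\Prob\big(|\FR_{n',n''}-\E[\FR_{n',n''}]|\ge t\big)\le4\exp\big(-t^2/(72c^2n)\big).
\]
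\end{itemize}
\end{Lemma}

\begin{proof}
(i) Couple the two samples so that their $k$-th pairs differ with probability $\|f-f^*\|_1/2$, and use the same $\sigma$ for both. Each $\BW_k$ depends on at most two pairs, so it differs with probability at most $\|f-f^*\|_1$. Now use \eqref{eq:move}.

(ii) Suppose that $F$ is a bounded function of at most $n$ independent variables, and that resampling any one of them almost surely changes $F$ by at most $b$. The increments of the Doob martingale of $F$ are then bounded by $b$. Their orthogonality and Azuma's inequality \cite{Az} give
\begin{equation}\label{eq:azuma}
\Var(F)\le nb^2,\qquad \Prob(|F-\E[F]|\ge s)\le2e^{-s^2/(2nb^2)}.
\end{equation}

First fix the data. The shuffle is a function of $n''$ independent variables, and changing one of them alters at most three values of $\sigma$. This is clear for sampling with replacement. A uniform permutation of $m$ symbols can be written as the product of transpositions $(1\;u_1)(2\;u_2)\cdots(m\;u_m)$, with the $u_k$ independent and uniform on $\{1,\dots,k\}$ (the Fisher--Yates shuffle). Changing $u_k$ alters one factor, and hence the product, at no more than three symbols. So, conditionally on the data, \eqref{eq:azuma} holds for $\FR_{n',n''}$ with $b=3c$.

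Next let $G=\E[\FR_{n',n''}\mid\text{data}]$. Resampling the $i$-th pair moves only $\BW_i$ and the points $\BW_k$ with $\sigma(k)=i$. On average over $\sigma$ these are at most two points, so \eqref{eq:azuma} holds for $G$ with $b=2c$. Add the two variance bounds, and add the two tail bounds with $s=t/2$.
\end{proof}

\subsection{Appendix B: Proposition \ref{prop:grid}}

\begin{proof}
Put $\tau=L/(hn^{1/d})$. Both terms on the left of \eqref{eq:grid} lie in $[0,1]$, so we may assume that $\tau\le1$.

\medskip\noindent\emph{Step 1: cut the tree and change the density.}
Translate a grid of mesh $h$ by an independent uniform vector in $[0,h)^d$. Two points $u$ and $v$ fall in different cells with probability at most $\sum_i|u_i-v_i|/h\le\sqrt d\,|u-v|/h$. The cube that supports $f$ is a product set, so it contains $V_n$. By Lemma \ref{lem:tree}(iii), the expected number of edges of $T(V_n)$ joining different cells is at most $4dn\tau$. Fix a nonrandom grid $\cQ$ for which this bound on the expectation holds. Lemmas \ref{lem:tree}(i) and \ref{lem:shuffle}(i) give
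\begin{equation}\label{eq:step1}
\big|\E_f[\FR_{n',n''}]-\E_{f_\cQ}[\FR_\cQ]\big|\le4dn\tau+cn\,\omega(h).
\end{equation}
For the rest of the proof the data have density $f_\cQ$. Let $a_Q$ and $b_Q$ be the numbers of red and blue points in the cell $Q$.

\medskip\noindent\emph{Step 2: compute the mean in each cell.}
Condition on $\sigma$ and on the cells containing the $n$ pairs $(\BX_k,\BY_k)$. This determines the cell of every $\BW_k$, and hence all $a_Q$ and $b_Q$. By the product form \eqref{eq:checker}, the $2n$ vectors $\BX_1,\BY_1,\dots,\BX_n,\BY_n$ are now independent, and each has the density $f_X$ or $f_Y$ conditioned on its cube. Consequently every point $\BW_k$ in $Q$, red or blue, has the same density $g\mathbf 1_Q/g(Q)$.

If $\sigma$ is a permutation, no two points share a vector, so the points are independent. By Lemma \ref{lem:tree}(iv), the conditional mean of $\FR_\cQ$ is exactly $\sum_Q\psi(a_Q,b_Q)$.

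For sampling with replacement, call $l$ a \emph{repeat} if there is $k<l$ such that $\sigma(k)=\sigma(l)$ and $\BX_k,\BX_l$ lie in the same cube. The unconditional expected number of repeats is at most $\binom{n''}{2}\mu(h)/n''\le n\mu(h)$. For each repeat $l$, replace the second coordinate of $\BW_l$ by a fresh independent vector with the same conditional density. The counts are unchanged, and the points within each cell are now independent, so Lemma \ref{lem:tree}(iv) applies as before. By \eqref{eq:move}, for either shuffle,
\begin{equation}\label{eq:step2}
\Big|\E[\FR_\cQ]-\sum_Q\E[\psi(a_Q,b_Q)]\Big|\le cn\,\mu(h).
\end{equation}

\medskip\noindent\emph{Step 3: estimate the counts.}
Only the $M\le(3L/h)^d$ cells that meet the supporting cube matter. If at most $M$ counts $\xi_j$ satisfy $\Var(\xi_j)\le\E[\xi_j]$ and $\sum_j\xi_j\le n$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:counts}
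\sum_j\E\big|\xi_j-\E[\xi_j]\big|\le\sum_j\sqrt{\E[\xi_j]}\le\sqrt{Mn}.
\end{equation}
Let $s_A$ and $t_B$ count the indices $k>n'$ with $\BX_k\in A$ and with $\BY_k\in B$, respectively. The counts $a_Q$, $s_A$ and $t_B$ are binomial with means $n'f(Q)$, $n''f_X(A)$ and $n''f_Y(B)$. Given the data, $b_{A\times B}$ is hypergeometric or binomial with mean $s_At_B/n''$. So \eqref{eq:counts} applies to each of these four families, the last one conditionally. For $Q=A\times B$,
\[
b_Q-n''g(Q)=\Big(b_Q-\frac{s_At_B}{n''}\Big)+\big(s_A-n''f_X(A)\big)\frac{t_B}{n''}+f_X(A)\big(t_B-n''f_Y(B)\big).
\]
Since $\sum_Bt_B=n''$ and $\sum_Af_X(A)=1$, we get $\sum_Q\E|b_Q-n''g(Q)|\le3\sqrt{Mn}$. Together with the bound for $a_Q$ and \eqref{eq:psi}, this yields
\begin{equation}\label{eq:step3}
\Big|\sum_Q\E[\psi(a_Q,b_Q)]-\sum_Q\psi\big(n'f(Q),n''g(Q)\big)\Big|\le8\sqrt{Mn}\le8\cdot3^{d/2}\,n\tau.
\end{equation}
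The last inequality uses $M/n\le(3\tau)^d$, $\tau\le1$ and $d\ge2$.

Finally, by \eqref{eq:checker} and the homogeneity of $\psi$,
\[
\sum_Q\psi\big(n'f(Q),n''g(Q)\big)=\int\psi(n'f_\cQ,n''g),
\]
and by \eqref{eq:psi} this integral is within $2n\,\omega(h)$ of $nJ_{n'/n}(f)$. Combining this with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves \eqref{eq:grid}.
\end{proof}

\subsection{Appendix C: Theorem \ref{thm:main}}

\begin{proof}
Since $f_X$ is integrable, $\mu(h)\to0$ as $h\to0$. We check that $\omega(h)\to0$ as well. Almost surely $f_X(\BX)f_Y(\BY)>0$, so $f=\rho g$ almost everywhere for some $\rho\in L^1(g)$. The density $f_\cQ$ is obtained by replacing $\rho$ with its $g$-average on each cell. Averaging is a contraction of $L^1(g)$. Hence, for every continuous function $\varphi$ with compact support,
\[
\omega(h)\le2\|\rho-\varphi\|_{L^1(g)}+\sup_{|z-z'|\le h\sqrt d}|\varphi(z)-\varphi(z')|.
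\]
Such functions are uniformly continuous and dense in $L^1(g)$, so $\omega(h)\to0$.

If $f$ has bounded support, let $n\to\infty$ and then $h\to0$ in Proposition \ref{prop:grid}. With \eqref{eq:Jlip} this gives
\begin{equation}\label{eq:mean}
\E_f[\FR_{n',n''}]/n\longrightarrow J_\alpha(f).
\end{equation}
By Lemma \ref{lem:shuffle}(i) and \eqref{eq:Jlip}, both sides of \eqref{eq:mean} are Lipschitz in $f$ for the $L^1$ norm, uniformly in $n$. Every density is an $L^1$ limit of densities with bounded support, so \eqref{eq:mean} holds for every $f$.

For each $\varepsilon>0$, the tail bound of Lemma \ref{lem:shuffle}(ii) with $t=\varepsilon n$ is summable in $n$. By the Borel--Cantelli lemma, $\FR_{n',n''}/n\to J_\alpha(f)$ almost surely. Multiply by $n^2/(2n'n'')\to1/(2\alpha(1-\alpha))$ and use \eqref{eq:J}.
\end{proof}

\subsection{Appendix D: Theorem \ref{thm:rate}}

\begin{proof}
On $\bbS_X\times\bbS_Y$ the functions $f$ and $g$ are bounded and $\eta$-H\"older, and $g$ is bounded away from zero. So $\rho=f/g$ is $\eta$-H\"older there, with a constant $K$ determined by the constants in the assumptions. On the support, $\rho$ therefore differs from its $g$-average over a cell by at most $K(h\sqrt d)^\eta$. This gives
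\[
\omega(h)\le K(h\sqrt d)^\eta,\qquad\text{while}\qquad\mu(h)\le h^{d_x}\sup f_X.
\]
Let $L$ be the diameter of the support, and take $h=Ln^{-1/(d(1+\eta))}$ in Proposition \ref{prop:grid}. Since $d_x\ge1\ge\eta$, all three terms in \eqref{eq:grid} are $O(n^{-\eta/(d(1+\eta))})$, which proves \eqref{eq:bias}. The variance bound is contained in Lemma \ref{lem:shuffle}(ii).
\end{proof}

\end{document}
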